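# Marginal Accuracy of Min-Max Median Variational Bayes: A Two-Thirds Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-max median variational Bayes (M³VB) aggregates $m$ subsets of size $n$. For moderate $m$, its mean has a nearly optimal Euclidean rate, even under misspecification. We determine how far this guarantee can be sharpened for one parameter of interest. Let $\kappa$ be the ratio of the largest sandwich variance to that of the parameter, in coordinates standardized by the Hessian. For fixed dimension, large odd $m$ and uncorrupted Gaussian local estimates, the marginal error is at most that of an average of $1+m\kappa^{-2/3}$ subsets, up to a logarithm of $\kappa$. Approximately Gaussian estimates add an explicit remainder. Our main result is a lower bound that matches this up to logarithms of $\kappa$, in a Gaussian location model with three parameters. The parameter of interest has a correct likelihood and data independent of the two nuisance coordinates. Yet for $m\le\kappa^{2/3}$ aggregation gains at most a logarithmic factor over a single subset, and the coverage of the credible interval can tend to zero. We also bound the effect of corrupting up to a quarter of the subsets, and show that this bound is sharp up to logarithms when $\kappa$ is large and $m\ge\kappa^{2/3}$.

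## 1 Introduction

A common way to protect Bayesian inference from outliers is to split the sample and combine the subsets by a median. Minsker et al. (2017) used the geometric median of local posteriors, and Padilla et al. (2025) carried this over to variational Bayes. Building on Lecué and Lerasle (2020), Yan, Liu, Liu and Tu (2025) proposed M³VB, which compares two candidate distributions through the median of their local ELBO differences. When a fraction $\alpha$ of the subsets is corrupted, their Theorem 7 bounds the Euclidean error of the mean by $\alpha/\sqrt n+1/\sqrt{mn}+n^{-3/4}$, up to constants and logarithms. Their conditions allow misspecification.

A variational posterior is usually reported one marginal at a time. Under misspecification, some parameters can be much noisier than the working likelihood suggests, and these dominate the Euclidean error. The full-data estimator gives each parameter an error of the size of its own sandwich standard deviation. It is natural to ask whether the guarantee for M³VB can be improved to this form.

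Earlier work points in both directions. Minsker (2020) proved that min-max estimators built from a smoothed Huber function attain the sandwich covariance, and left the case of the median open. Lugosi and Mendelson (2024) constructed a robust mean estimator with direction-dependent accuracy. Affine equivariant medians also adapt to the covariance (Zuo, 2003; Minsker and Shen, 2024), but M³VB takes its geometry from the Hessian of the working likelihood. On the negative side, the geometric median loses efficiency on elongated distributions (Brown, 1983; Magyar and Tyler, 2011). Aden-Ali et al. (2026) showed that projection-based median-of-means is suboptimal in high dimension under $\ell_q$ norms with $q>2$. To our knowledge, none of these results gives the marginal error of the min-max median.

In this paper we find its worst-case order. Write $\sigma_u$ for the standardized sandwich standard deviation in the direction of interest, $\sigma_{\max}$ for the largest one, and $\kappa=\sigma_{\max}^2/\sigma_u^2$. For fixed dimension, large odd $m$, Gaussian local estimates and $\alpha\le1/4$, the marginal error is at most

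$$
\min\Big\{\frac{\sigma_u}{\sqrt n},\ \frac{\sigma_u^{1/3}\sigma_{\max}^{2/3}}{\sqrt{mn}}\Big\}+\frac{\sigma_{\max}}{\sqrt n}\big(\alpha+\alpha^{1/2}m^{-1/4}\big),\tag{1}
$$

up to a logarithm of $\kappa$. In one three-dimensional example, the first term is attained on clean data for every $\kappa$, every $n$ and every odd $m$. The whole expression is attained when $\kappa$ is large and $m\ge\kappa^{2/3}$. Both lower bounds hold up to logarithms of $\kappa$. The full posterior factorizes in this example, so the aggregation alone causes the loss.

The exponent comes from balancing a parabola against a random walk, as in the cube-root asymptotics of Kim and Pollard (1990). The main difficulty is the lower bound. We show that the nuisance data single out about $1+m\kappa^{-2/3}$ pivotal subsets. Translating these, together with a few extreme subsets, translates the estimator exactly as if all the data had moved. Such a change is hard to detect, so the estimator must fluctuate. This last step is the perturbation method of Chatterjee (2019).

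In summary, we give a marginal upper bound (Theorem 2), a lower bound on clean data (Theorem 3) and a lower bound under corruption (Theorem 5).

### 1.1 Paper Organization and Notations

Section 2 recalls the method and introduces the example. Section 3 gives the upper bound and the main lower bound. Section 4 treats the sharpness of the corruption terms, and Section 5 concludes. The proofs are in the Appendix.

We write $|v|$ for the Euclidean norm, $\mathbb I_p$ for the identity matrix, $\Phi$ for the standard normal distribution function and $x_+=\max(x,0)$. The number $m$ is odd throughout. Positive constants $c,C,K$ depend only on the dimension $p\ge2$ and on a failure probability $\gamma\in(0,1)$.

## 2 Min-Max Median Aggregation under Misspecification

### 2.1 Preliminaries

Given local posteriors $P_1,\dots,P_m$ and the family $\mathcal Q$ of factorized Gaussians, M³VB solves

$$
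\min_{F\in\mathcal Q}\max_{G\in\mathcal Q}\ \operatorname*{med}_{1\le j\le m}\big\{\mathrm{KL}(F\|P_j)-\mathrm{KL}(G\|P_j)\big\}.\tag{2}
$$

The one-stage version raises each local likelihood to the power $m$. The two-stage version uses the ordinary local posteriors and then divides the covariance of the solution by $m$. We denote the mean of the output by $\hat\mu$.

Let $\theta^*$ maximize the expected log-likelihood. Let $H$ be the negative expected Hessian and $V$ the covariance of the score at $\theta^*$, both positive definite. With $\hat\theta_j$ the local likelihood maximizer before corruption, put

$$
Z_j=\sqrt n\,H^{1/2}(\hat\theta_j-\theta^*),\qquad \hat f=\sqrt n\,H^{1/2}(\hat\mu-\theta^*),\qquad \Sigma=H^{-1/2}VH^{-1/2}.
$$

For a unit vector $u$, let $\sigma_u^2=u^\top\Sigma u$, and let $\sigma_{\max}^2$ be the largest eigenvalue of $\Sigma$. Define

$$
\kappa=\sigma_{\max}^2/\sigma_u^2,\qquad L=\log(e\kappa),\qquad m_*=1+m\kappa^{-2/3}.
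$$

In these units, the asymptotic standard deviation in direction $u$ is $\sigma_u$ for one subset and $\sigma_u/\sqrt m$ for the full sample.

### 2.2 The Geometry of the Aggregator

Let $\mathcal B$ be the set of corrupted indices. It may depend on the data, and it has a fixed size $k=\alpha m\le m/4$. Let $M_+(v)$ be the $(m+1)/2$-th smallest of $\{v^\top Z_j:j\notin\mathcal B\}$, and let $M_-(v)=-M_+(-v)$. Whatever the corrupted values are, the median of all $m$ projections lies between $M_-(v)$ and $M_+(v)$. Set

$$
R_\pm(f)=\max_{|v|\le1}\{M_\pm(v)-v^\top f\}.
$$

When $k=0$ we drop the subscripts, so that $M(v)=\operatorname{med}_jv^\top Z_j$.

For $g=f+hv$ with $|v|=1$ and $h\ge0$, we have $|f-Z_j|^2-|g-Z_j|^2=2hv^\top(Z_j-f)-h^2$. Maximizing over $h$ and $v$ gives

$$
\max_g\ \operatorname*{med}_j\big\{|f-Z_j|^2-|g-Z_j|^2\big\}=R(f)^2.\tag{3}
$$

The same calculation for the two order statistics gives $R_\pm(f)^2$. In spatial voting, a minimizer of $R$ is called a center of the *yolk* (McKelvey, 1986).

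**Example 1.** The working model is $\mathcal N(\theta,\mathbb I_3)$, with a flat prior on $\mathbb R^3$. The observations are i.i.d. $\mathcal N(\theta^*,\operatorname{diag}(\kappa,\kappa,1))$ with $\kappa\ge1$, and the parameter of interest is $\theta_3$. Thus $H=\mathbb I_3$, $u=(0,0,1)^\top$ and $\sigma_u=1$. The full posterior of $\theta_3$ uses only the third coordinates, and its central credible intervals have exact coverage for every $\kappa$.

**Proposition 1.** *In Example 1, both versions of M³VB return $\mathcal N(\hat\mu,\mathbb I_3/(mn))$, where $\hat f$ minimizes the function $R$ formed from the observed subset means. Without corruption, this minimizer is almost surely unique.*

Uniqueness needs an argument, because a yolk in $\mathbb R^3$ can have several centers (Martin et al., 2016).

## 3 Theory of the Marginal Error

The upper bound rests on two conditions.

**Condition 1.** The vectors $Z_1,\dots,Z_m$ are i.i.d. For some $d_n\le1/16$ and every convex Borel set $A$, $|\mathbb P(Z_1\in A)-\mathcal N(0,\Sigma)(A)|\le d_n$.

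**Condition 2.** For some $\zeta_n\ge0$, $\ R_-(\hat f)^2\le\min_fR_+(f)^2+\zeta_n$.

Condition 1 is a Berry–Esseen bound for the local estimator; see Shao and Zhang (2022) for smooth M-estimators. By (3), Condition 2 is inequality (15) of Yan et al. (2025) in our notation. Their Theorem 4 states it, with high probability, for $\zeta_n=O((\log n)^{3/2}/\sqrt n)$. In Example 1, Proposition 1 gives both conditions with $d_n=\zeta_n=0$.

**Theorem 2.** *Suppose that Conditions 1 and 2 hold, and put $\rho=\alpha+d_n$. There is $C=C(p,\gamma)$ such that, for odd $m\ge C$ and each unit vector $u$, with probability at least $1-\gamma$,*

$$
|u^\top\hat f|\le C\sqrt L\,\Big\{\frac{\sigma_u}{\sqrt{m_*}}+\sigma_{\max}\big(\rho+\rho^{1/2}m^{-1/4}\big)\Big\}+\sqrt{\zeta_n}.
$$

Dividing by $\sqrt n$ and taking $d_n=\zeta_n=0$ gives (1). A Euclidean bound yields only $\sigma_{\max}/\sqrt m$ in direction $u$, which is the accuracy of $m/\kappa$ subsets. Theorem 2 raises this number to $m_*$. For a fixed model, the remaining terms are negligible when $\rho=o(m^{-1/2})$ and $\zeta_n=o(1/m)$.

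### 3.1 A Matching Lower Bound without Corruption

The number $m_*$ cannot be increased by more than a power of $L$.

**Theorem 3.** *For every $\gamma\in(0,1)$ there is $c>0$ such that, in Example 1 without corruption, for all $n\ge1$, all $\kappa\ge1$ and all odd $m$,*

$$
\sup_{x\in\mathbb R}\ \mathbb P\Big(|\hat\mu_3-x|\le\frac{c}{L^{3/2}\sqrt{n\,m_*}}\Big)\le\gamma .
$$

The supremum over $x$ shows that the error is a fluctuation, which no deterministic bias correction removes. Up to powers of $L$, the squared error exceeds that of the full sample by the factor $\min(m,\kappa^{2/3})$. Since $L$ does not involve $m$ or $n$, the result is informative for a fixed distribution as the sample grows.

**Corollary 4.** *In Example 1 without corruption, let $\kappa\to\infty$ and $m/L^3\to\infty$. Then the coverage of the central M³VB credible interval for $\theta_3$, at any fixed level, tends to zero. This remains true if the interval is widened by a deterministic factor $o(\min\{m^{1/2},\kappa^{1/3}\}/L^{3/2})$.*

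Indeed, the interval has length of order $(mn)^{-1/2}$, and $m/m_*\ge\frac12\min(m,\kappa^{2/3})$.

**Remark 1.** In the location model, the theorems depend only on the law of the subset means. Suppose that the observations have unit variance, and that each subset adds its own $\mathcal N(0,\mathbb I_2)$ batch effect to the two nuisance coordinates. This corresponds to $\kappa=n+1$. The third coordinate has no batch effect, yet up to logarithms its error is $n^{-1/2}$ for $m\le n^{2/3}$ and $m^{-1/2}n^{-1/6}$ for larger $m$. This variant lies outside the i.i.d. setting of Yan et al. (2025). Example 1 does not contradict their rate either, since their constants may depend on $\kappa$.

**Remark 2.** Lack of affine equivariance does not by itself explain the size of the loss. The geometric median of the subset means has asymptotic covariance $A^{-1}BA^{-1}$, where $A=\mathbb E[|Z|^{-1}\mathbb I_3-|Z|^{-3}ZZ^\top]$ and $B=\mathbb E[ZZ^\top/|Z|^2]$ (see Magyar and Tyler, 2011). In Example 1, $A_{33}\asymp\kappa^{-1/2}$ and $B_{33}\asymp L/\kappa$. Its variance inflation for $\theta_3$ is therefore of order $\log\kappa$ as $\kappa\to\infty$.

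**Remark 3.** Three parameters are needed. If $p=2$, $\rho=\zeta_n=0$ and $m\ge CL\sqrt\kappa$, then $|u^\top\hat f|\le C\sigma_u\kappa^{1/4}\sqrt{L/m}$ with probability at least $1-\gamma$. This follows from Lemma 6 with $t=\kappa^{-1/2}$ and Lemma 7, in which $r=0$.

## 4 Marginal Error with Corrupted Subsets

The corruption terms of Theorem 2 involve $\sigma_{\max}$, and one of them is a square root in $\alpha$. Both features are necessary.

**Theorem 5.** *For every $\gamma\in(0,1)$ there are $c,C_*>0$ with the following property. In Example 1, let $\kappa\ge C_*$ and $C_*L\sqrt{m_*}\le k\le m/4$. An adversary who knows $\theta^*$ and sees the data can change one observation in each of $k$ subsets so that, with probability at least $1-\gamma$, every solution of (2) satisfies*

$$
\hat\mu_3-\theta_3^*\ge c\sqrt{\kappa/n}\,\big(\alpha+\alpha^{1/2}m^{-1/4}\big).
$$

Suppose that $\kappa$ is large and $m\ge\kappa^{2/3}$. If $k<C_*L\sqrt{m_*}$, the second term of (1) is at most $CL$ times the first, and the adversary can leave the data unchanged. Theorems 3 and 5 therefore show that (1) is sharp up to powers of $L$ for every $k\le m/4$. By comparison, the median of the third coordinates of the subset means has error $O_{\mathbb P}(\alpha/\sqrt n+1/\sqrt{mn})$, uniformly in $\kappa$.

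## 5 Concluding Remarks

On clean data with Gaussian local estimates, the marginal guarantee for M³VB can be improved from $m/\kappa$ to $1+m\kappa^{-2/3}$ effective subsets, and in general no further, apart from logarithms. In particular, aggregating independent components of a model jointly can be much worse than aggregating them separately.

Some questions remain. The upper and lower bounds on clean data differ by a factor $L^2$. The corruption bound is not shown to be sharp when $m<\kappa^{2/3}$ and only $O(L)$ subsets are corrupted. Finally, the lower bounds concern exact solutions of (2), and do not describe the iterates of a particular algorithm.

## Appendix

"With high probability" means with probability at least $1-C'\gamma$ for an absolute constant $C'$. Rescaling $\gamma$ then gives the statements. We write $P_m$ for an empirical measure and $\epsilon=\kappa^{-1/2}$. Note that $\epsilon\le(m_*/m)^{3/4}$.

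We use a standard maximal inequality (Koltchinskii, 2011, Theorem 3.12). If $\mathcal C$ is a VC class of sets, each of probability at most $h\le1$, then

$$
\mathbb E\sup_{A\in\mathcal C}|P_m(A)-P(A)|\le C\Big\{\sqrt{\frac{h\log(e/h)}m}+\frac{\log(e/h)}m\Big\},\tag{4}
$$

where $C$ depends on the VC dimension. By Markov's inequality, with high probability

$$
\text{every }A\in\mathcal C\text{ contains at most }C\{mh+\log(e/h)\}\text{ sample points}.\tag{5}
$$

All classes below are semialgebraic families whose VC dimension is bounded in terms of $p$.

### A Two Auxiliary Lemmas

Let $\xi_1,\dots,\xi_m$ be i.i.d., with law within $d\le1/16$ of $\mathcal N(0,\mathbb I_p)$ on convex sets. Fix $\tau\ge1/2$ and $\alpha\ge0$ with $\tau+\alpha\le3/4$, and put $\rho=\alpha+d$. Call $x$ *admissible* for $v$ if

$$
P_m\{v^\top\xi<x\}\le\tau+\alpha\quad\text{and}\quad P_m\{v^\top\xi\le x\}\ge\tau-\alpha .
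$$

**Lemma 6.** *There are $K_0,K\ge1$ with the following property. Let $0<t\le1$, $t\ge d$, $\Lambda\ge\log(e/t)$ and $mt\ge K_0\Lambda$. Put $\omega=\sqrt{t\Lambda/m}$. With high probability, for all $v,v'$ in the unit ball and all $x,x'$ admissible for them,*

$$
|x|\le K|v|\big(\tau-\tfrac12+\rho+m^{-1/2}\big),\tag{6}
$$

$$
|x-x'|\le K\big\{\rho+\omega+(\omega/t+\tau-\tfrac12)|v-v'|\big\}.\tag{7}
$$

*Proof.* First take unit vectors, and let $\nu(v,x)=(P_m-P)\{v^\top\xi\le x\}$. Admissibility gives

$$
\Phi(x)+\nu(v,x-)\le\tau+\rho,\qquad \Phi(x)+\nu(v,x)\ge\tau-\rho .
$$

By (4), with high probability $\sup|\nu|\le C/\sqrt m$, which is at most $1/16$ for large $K_0$. Thus $\Phi(x)\in[1/8,7/8]$, a range on which $\Phi'\ge1/5$. This proves (6) for unit vectors.

Consider two open or closed halfspaces whose unit normals and offsets differ by at most $t$. Changing the offset affects Gaussian mass at most $t$. Changing the normal affects only the set $\{|a^\top\xi-x|\le|b^\top\xi|\}$, where $a=(v+v')/2$ and $b=(v-v')/2$. These vectors are orthogonal, so conditioning on $b^\top\xi$ bounds this mass by $t$ as well. Each difference of the two halfspaces is convex, and hence has probability at most $3t$.

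By (4), with high probability $P_m-P$ changes by at most $K_1\omega$ between any two such halfspaces, where $K_1$ does not depend on $K_0$. Join $(v,x)$ to $(v',x')$ in steps of size $t$, moving the normal along a great circle. This gives

$$
\tfrac15|x-x'|\le2\rho+K_1\omega\big\{1+2|v-v'|/t+|x-x'|/t\big\}.
$$

Since $\omega/t\le K_0^{-1/2}$, the last term is absorbed on the left when $K_0\ge100K_1^2$. This proves (7) for unit vectors.

In general, $x/|v|$ is admissible for $\bar v=v/|v|$, and only $0$ is admissible for $v=0$. This gives (6). For (7), use

$$
|x-x'|\le|v|\,\Big|\frac x{|v|}-\frac{x'}{|v'|}\Big|+|v-v'|\frac{|x'|}{|v'|},
$$

together with $|v|\,|\bar v-\bar v'|\le2|v-v'|$ and $m^{-1/2}\le\omega/t$. If one vector is zero, use (6) directly. ∎

The next lemma is deterministic. For a unit vector $u$, let

$$
r=\min_{a\perp u}\ \max_{w\perp u,\ |w|\le1}\{M_+(w)-w^\top a\}.
$$

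**Lemma 7.** *Suppose that $|M_\pm(w+su)-M_+(w)|\le\eta+\beta|s|$ whenever $w\perp u$ and $|w|^2+s^2\le1$. Then $\min R_+\le\eta+\sqrt{r^2+\beta^2}$. Moreover, every $f$ with $R_-(f)^2\le\min R_+^2+\zeta$ satisfies*

$$
|u^\top f|\le2\beta+2\eta+2\sqrt{\eta r}+\sqrt\zeta .
$$

*Proof.* If $a$ attains $r$, then $R_+(a)\le\eta+\max(r|w|+\beta|s|)$, which is the first claim.

Now write $f=a+bu$ with an arbitrary $a\perp u$. Choose $w\perp u$ with $|w|\le1$ and $M_+(w)-w^\top a\ge r$. Testing the directions $\sqrt{1-s^2}\,w-s\operatorname{sgn}(b)u$ for $s\in[0,1]$ gives

$$
R_-(f)\ge\sqrt{r^2+x^2}-\eta,\qquad x=(|b|-\beta)_+ .
$$

With $Q=\sqrt{r^2+\beta^2}\le r+\beta$, we obtain $\sqrt{r^2+x^2}\le\eta+\sqrt{(Q+\eta)^2+\zeta}$. Squaring yields

$$
x^2\le\beta^2+4\eta Q+4\eta^2+2\eta\sqrt\zeta+\zeta\le(\beta+2\eta+\sqrt\zeta)^2+4\eta r.\qquad∎
$$

### B Proofs of Proposition 1 and Theorem 2

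**Proof of Proposition 1.** The local posteriors are $\mathcal N(\hat\theta_j,s^2\mathbb I_3)$, where $\hat\theta_j$ is here the observed subset mean and $s^2$ is $1/(mn)$ or $1/n$. If $F$ has mean $\mu_F$, then

$$
\mathrm{KL}(F\|P_j)=\frac{|\mu_F-\hat\theta_j|^2}{2s^2}+\mathrm{KL}\big(F\,\|\,\mathcal N(\mu_F,s^2\mathbb I_3)\big).
$$

The second term is free of $j$, so both players set it to zero. The first claim follows from (3).

For uniqueness, let $C_S$ be the convex hull of $\{Z_j:j\in S\}$, where $|S|=(m+1)/2$. Since $M(v)=\max_S\min_{j\in S}v^\top Z_j$, we have $R(f)=\max_S\operatorname{dist}(f,C_S)$. Let $R^*=\min R$. If $R^*=0$, the oddness of $M$ forces $v^\top f=M(v)$ for all $v$, which determines the minimizer $f$.

Suppose that $R^*>0$ and that a segment with direction $e$ and midpoint $f$ consists of minimizers. Call $S$ active if $\operatorname{dist}(f,C_S)=R^*$, and let $v_S$ be the unit vector from $f$ to its projection on $C_S$. Optimality gives $0\in\operatorname{conv}\{v_S:S\text{ active}\}$.

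For active $S$, the convex function $\operatorname{dist}(\cdot,C_S)$ is constant on the segment. Hence $v_S\perp e$, and the segment translated by $R^*v_S$ lies in the face $C_S\cap\{z:v_S^\top(z-f)=R^*\}$. The affine hull $A_S$ of this face is therefore a line or plane, spanned by data points and parallel to $e$. If all the $A_S$ had a common point $z$, averaging the equations $v_S^\top(z-f)=R^*$ would give $R^*=0$. It remains to find such a point.

Two facts hold almost surely.

- (i) A difference $Z_i-Z_j$ is parallel to the affine hull of two or three data points only if both $Z_i$ and $Z_j$ are among them. Otherwise one point would lie in a proper affine subspace determined by the others. In particular, planes through distinct triples are not parallel.
- (ii) Three planes through triples that pairwise share at most one point have no common direction. Indeed, the first two determine that direction $e'$. The third triple $\{i,j,l\}$ has an index $l$ outside the first two, and $Z_i-Z_j$ is not parallel to $e'$ by (i). So $Z_l$ would lie in a plane determined by the other points.

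If $e$ is parallel to some $Z_i-Z_j$, then every $A_S$ contains $Z_i$ by (i). Otherwise all the $A_S$ are planes, and distinct ones share at most one data point. By (ii) there are at most two of them, and by (i) they meet. ∎

**Proof of Theorem 2.** By scaling, assume $\sigma_{\max}=1$, so that $\sigma_u=\epsilon$. Write $Z_j=\Sigma^{1/2}\xi_j$. Both $M_\pm(v)$ are admissible for $\Sigma^{1/2}v$ with $\tau=1/2$. We first show that, with high probability,

$$
|u^\top\hat f|\le C\big\{\sqrt L\,m_*^{1/4}m^{-3/4}+\rho+\rho^{1/2}m^{-1/4}\big\}+\sqrt{\zeta_n}.\tag{8}
$$

By (6) with $t=\Lambda=1$, we have $A:=\max_{|v|\le1}|M_\pm(v)|\le C(\rho+m^{-1/2})$. Since $R_-(f)\ge|f|-A$ and $R_+(0)\le A$, it follows that $|\hat f|\le2A+\sqrt{\zeta_n}$. This proves (8) when $2K_0L^2m_*>m$.

Otherwise, apply (7) with $\Lambda=L$ and $t=d_n+K_0Lm_*/m\le1$. Put $\omega_1=L\sqrt{m_*}/m\le m^{-1/2}$. Then $\omega\le d_n+C\omega_1$ and $\omega/t\le m_*^{-1/2}$. As $|\Sigma^{1/2}u|=\epsilon$, Lemma 7 applies with

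$$
\eta=C(\rho+\omega_1),\qquad\beta=C\epsilon m_*^{-1/2}\le Cm_*^{1/4}m^{-3/4},\qquad r\le A .
$$

Since $\eta+\sqrt{\eta r}\le C\sqrt{(\rho+\omega_1)(\rho+m^{-1/2})}$, we again obtain (8).

There are now three cases.

- If $m\ge\kappa^{2/3}$, then $m_*^{1/4}m^{-3/4}\le2\epsilon/\sqrt{m_*}$, and (8) gives the theorem.
- If $m<\kappa^{2/3}$ and $\rho\ge\gamma/m$, then $m_*\le2$ and $m^{-3/4}\le C\rho^{1/2}m^{-1/4}$. Again (8) suffices.
- If $m<\kappa^{2/3}$ and $\rho<\gamma/m$, then $k=0$. With probability at least $1-2\gamma$, $\max_j|u^\top Z_j|\le\epsilon\sqrt{2\log(m/\gamma)}\le C\epsilon\sqrt L$. Apply Lemma 7 with $\eta=0$ and $\beta=\max_j|u^\top Z_j|$. ∎

### C Proof of Theorem 3

In Appendices C and D we divide $Z_j$ and $\hat f$ by $\sqrt\kappa$. Thus $Z_j=(U_j,\epsilon Y_j)$, with independent $U_j\sim\mathcal N(0,\mathbb I_2)$ and $Y_j\sim\mathcal N(0,1)$. The third coordinate $\hat b$ of $\hat f$ satisfies $\hat\mu_3-\theta_3^*=\hat b/(\epsilon\sqrt n)$.

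We begin with the nuisance data alone. Let

$$
M_0(w)=\operatorname*{med}_jw^\top U_j,\qquad R_0(a)=\max_{|w|=1}\{M_0(w)-w^\top a\}.
$$

Let $a_0$ minimize $R_0$, and put $r_0=R_0(a_0)$. For unit $w$, define the slack $\Delta(w)=r_0-M_0(w)+w^\top a_0\ge0$. The linear growth in the next lemma has an analogue for the planar Tukey median (Nolan, 1999; Minsker and Shen, 2024).

**Lemma 8.** *There is $c_0>0$ such that, for $m\ge C$, with high probability*

$$
c_0\le\sqrt m\,r_0\le C,\qquad \sqrt m\,|a_0|\le C,\qquad R_0(a)\ge r_0+c_0|a-a_0|\ \text{ for all }a .
$$

*Proof.* The upper bounds follow from (6), because $r_0\le R_0(0)$ and $|a_0|\le2R_0(0)$.

Take unit vectors $w_1,w_2,w_3$ with sum zero. By oddness, $3r_0\ge|\sum_iM_0(w_i)|$. The Bahadur (1966) representation of the median gives

$$
\sqrt m\sum_iM_0(w_i)=\sqrt{\frac{\pi}{2m}}\sum_j\sum_i\operatorname{sgn}(w_i^\top U_j)+o_{\mathbb P}(1).
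$$

The inner sum is a fair sign, so the limit is $\mathcal N(0,\pi/2)$. This bounds $r_0$ from below.

Suppose that $\Delta(w)=\Delta(w')=0$ and $|w+w'|\le t$, where $t$ is a constant. By (7),

$$
2r_0=M_0(w)-M_0(-w')-(w+w')^\top a_0\le C\sqrt{t\log(e/t)/m}.
$$

For a small enough $t$, this is impossible. By optimality and Carathéodory's theorem, the origin therefore lies in a triangle whose vertices are unit vectors with zero slack. The side joining $w$ and $w'$ is at distance $|w+w'|/2>t/2$ from the origin. So the triangle contains the centered disc of radius $t/2$, and testing its vertices gives $R_0(a)\ge r_0+(t/2)|a-a_0|$. ∎

The next lemma shows that few subsets lie near a median line of small slack.

**Lemma 9.** *Let $0<T\le c$ and $mT\ge\log^2(e/T)$, and put $\lambda=\sqrt{T/m}$. Define*

$$
W=\{w:|w|=1,\ \Delta(w)\le\lambda\},\qquad J=\{j:|w^\top U_j-M_0(w)|\le T\text{ for some }w\in W\}.
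$$

*With high probability, $|J|\le CmT\log(e/T)$.*

*Proof.* Steps 1 to 3 cover $W$ by $C\log(e/T)$ arcs of length $T$. Step 4 counts the points.

*Step 1: reduction to a counting process.* Take a grid of mesh $\lambda$ in the set of pairs $(a,r)$ with $|a|\le C/\sqrt m$ and $0\le r\le C/\sqrt m$. It has at most $CT^{-3/2}$ points. For each grid point put

$$
N(\phi)=\#\{j:w_\phi^\top(U_j-a)>r\},\qquad w_\phi=(\cos\phi,\sin\phi)^\top .
$$

By Lemma 8, some grid point has $|a-a_0|\le\lambda$ and $r_0+\lambda\le r\le r_0+2\lambda$. For this point $r\ge R_0(a)$, so $N(\phi)\le(m-1)/2$ for all $\phi$. If $w_\phi\in W$, then at least $(m+1)/2$ points satisfy $w_\phi^\top(U_j-a)\ge r-4\lambda$.

We have $m\lambda=\sqrt{mT}$ and $\log(e/\lambda)=\log(e/T)+\log\sqrt{mT}\le2\sqrt{mT}$. By (5), with high probability every strip of width $4\lambda$ contains at most $C\sqrt{mT}$ points. Consequently

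$$
w_\phi\in W\quad\Longrightarrow\quad N(\phi)\ge\max N-C\sqrt{mT}.\tag{9}
$$

*Step 2: the increments of the process.* Fix any grid point and one of the four quarter circles $I$. Call $j$ outer if $|U_j-a|>2r$. For every grid point, the other points lie in one disc of radius $C/\sqrt m$ about the origin. With high probability there are at most $C$ of them.

For outer $j$, the indicator in $N$ equals one on an arc of length $2\arccos(r/|U_j-a|)\in(2\pi/3,\pi]$. It therefore switches at most once in $I$. Let $S(\phi)$ be the right-continuous count of upward minus downward switches of outer points in $I$ up to angle $\phi$. On $I$, the function $N-S$ varies by at most $C$. For the grid point of Step 1, (9) places the part of $W$ in $I$ inside

$$
E=\{\phi\in I:S(\phi)\ge\max\nolimits_IS-D\},\qquad D=C\sqrt{mT}.
$$

Consider a subinterval of $I$ of length $\ell$. At each radius above $2r$, the polar angles of $U_j-a$ that cause an upward switch in this subinterval have total length $\ell$. The same holds for downward switches. The density of $U_j-a$ is the standard normal density times $1+O(|a|e^{2|x|})$. Hence each kind of switch has probability

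$$
\frac{\ell}{2\pi}\{1+O(m^{-1/2})\}.
$$

In particular, a point does not switch in $I$ with probability at least $1/3$. At least $m/4$ points never switch, except on an event of probability $e^{-cm}$.

Let $\phi$ be a stopping time for the history of the switches, with $\phi+T\in I$. Given this history, the points that have not switched are i.i.d., each conditioned on not having switched. Suppose that at least $m/4$ remain. Then $S(\phi+T)-S(\phi)$ is a sum of i.i.d. variables in $\{-1,0,1\}$, with total mean $O(T\sqrt m)$ and variance of order $mT$. The product $mT$ is large because $T\le c$. The Berry–Esseen theorem gives a constant $c_1>0$ such that

$$
\mathbb P\{S(\phi+T)-S(\phi)>2D\mid\text{history}\}\ge c_1 .\tag{10}
$$

*Step 3: few returns near the maximum.* Divide $I$ into at most $C/T$ cells of length at most $T$. For a fixed cell with right endpoint $\psi$, let $y$ be the maximum of $S$ up to $\psi$. Let $\phi_1$ be the first angle at or after $\psi$ with $S\ge y-D$. Let $\phi_{l+1}$ be the first such angle at or after $\phi_l+T$. These are stopping times.

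If $\max_IS\le y+D$ and $\phi_{q+1}$ exists in $I$, then $S(\phi_l+T)-S(\phi_l)\le2D$ for all $l\le q$. By (10), this has probability at most $(1-c_1)^q+e^{-cm}$. Take $q=\lceil C\log(e/T)\rceil$. A union bound over the $CT^{-5/2}$ choices of grid point, quarter circle and cell excludes all these events with high probability.

Now choose the cell that contains the first point of $E$. For it, $\max_IS\le y+D$ and $E\subset\{S\ge y-D\}$. Hence $E$ is covered by this cell and at most $q$ intervals $[\phi_l,\phi_l+T]$. This gives the covering of $W$.

*Step 4: counting $J$.* Let $j\in J$, with witness $w$ in an arc centered at $w'$. Since $\lambda\le T$, we have $|w^\top(U_j-a_0)-r_0|\le2T$. Thus $U_j$ belongs to

$$
\{x:|w'^\top x-z|\le T(3+|x|)\},\qquad z=w'^\top a_0+r_0\in[-1,1].
$$

In coordinates with $w'=(1,0)^\top$, this set lies in $\{|x_1-z|\le2T(4+|x_2|)\}$, which has probability at most $CT$. By (5), with high probability each set of this form contains at most $CmT$ points. Summing over the arcs proves the lemma. ∎

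**Proof of Theorem 3.** We must show that any interval of length $c\epsilon/\sqrt{m_*L^3}$ contains $\hat b$ with probability at most $C'\gamma$.

By translation equivariance, $\hat b$ is the sum of $\epsilon\bar Y$ and a function of $U$ and the residuals $Y_j-\bar Y$. These two terms are independent, so $\hat b$ has a density bounded by $\sqrt m/\epsilon$. This settles the case $m_*L^3/m\ge c_*$, for any constant $c_*>0$.

We may therefore assume that $m_*L^3/m$ is as small as we wish. Then $m$ and $L$ are large, and $t=K_0Lm_*/m$ is such that $tL^2$ is small.

*Step 1: the scales.* Put

$$
\eta=K\sqrt{tL/m},\qquad\beta=\eta\epsilon/t,\qquad C_1=51+2/c_0,\qquad\lambda=2C_1\eta,\qquad T=m\lambda^2=4C_1^2K^2tL .
$$

Then $T$ is small, $\log(e/T)\le L$ and $mT\ge L^2$. Call $U$ *regular* if the conclusions of Lemmas 8 and 9 hold. This happens with high probability, and then $|J|\le Cm_*L^3$.

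For regular $U$, let $s_*=2\sqrt{C_1\eta/r_0}$. We have $s_*\le C(tL)^{1/4}\le1/2$, and in particular $\eta\le r_0$. Since $\epsilon\le(t/L)^{3/4}$ and $mt\ge L$,

$$
\epsilon s_*\le Ct/\sqrt L,\qquad\beta s_*\le\eta,\qquad\beta\le\sqrt{\eta r_0},\qquad\eta\le Kt.\tag{11}
$$

For $y\in\mathbb R^m$, let $M_y$ and $R_y$ be formed from the points $(U_j,\epsilon y_j)$. Call $(U,y)$ *good* if $U$ is regular, $R_y$ has a unique minimizer $\hat f(y)=(\hat a(y),\hat b(y))$, and

$$
|M_y(w,s)-M_0(w)|\le\eta+\beta|s|\qquad\text{whenever }|w|^2+s^2\le1.\tag{12}
$$

Apply Lemma 6 to $\xi_j=(U_j,Y_j)$ and the vectors $(w,\epsilon s)$ and $(w,0)$. Together with Proposition 1, it shows that $(U,Y)$ is good with high probability.

*Step 2: only a small set of directions matters.* The set

$$
\mathcal A=\big\{(\sqrt{1-s^2}\,w,\ s):w\in W,\ |s|\le s_*\big\}
$$

depends only on $U$. We claim that, for good $(U,y)$, the point $\hat f(y)$ is the unique minimizer of

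$$
R_{y,\mathcal A}(f)=\max_{v\in\mathcal A}\{M_y(v)-v^\top f\}.
$$

Lemma 7 and (11) give $\min R_y\le r_0+2\eta$ and $|\hat b|\le6\sqrt{\eta r_0}$. Directions with $s=0$ give $\min R_y\ge R_0(\hat a)\ge r_0$. By Lemma 8, $|\hat a-a_0|\le2\eta/c_0$.

Let $v=(\sqrt{1-s^2}\,w,s)$, with $|w|=1$, be within $\eta$ of attaining $R_y(\hat f)$. By (12),

$$
r_0-\eta\le\sqrt{1-s^2}\,\{r_0-\Delta(w)\}+2\eta/c_0+\eta+7|s|\sqrt{\eta r_0}.
$$

Using $7|s|\sqrt{\eta r_0}\le r_0s^2/4+49\eta$ and $\sqrt{1-s^2}\le1-s^2/2$, we get

$$
r_0s^2/4+\sqrt{1-s^2}\,\Delta(w)\le C_1\eta .
$$

Hence $|s|\le s_*$ and $\Delta(w)\le\lambda$, so $v\in\mathcal A$. It follows that $R_y=R_{y,\mathcal A}$ near $\hat f(y)$. A strict local minimizer of a convex function is its unique minimizer, which proves the claim.

*Step 3: a perturbation that acts as a translation.* Let $0<h\le1/2$, $B=\sqrt{2\log(1/t)}$ and $\chi(y)=\min\{1,(|y|-B)_+\}$. For regular $U$, define

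$$
Y_j'=\begin{cases}Y_j+h,&j\in J,\\ Y_j+h\chi(Y_j),&j\notin J.\end{cases}
$$

For other $U$, let $Y'=Y$.

Suppose that $(U,Y)$ and $(U,Y')$ are both good. The numbers $Y_j$ and $Y'_j-h$ differ only if $j\notin J$ and both are at most $B+2$ in absolute value. Fix such a $j$ and a direction $v=(\sqrt{1-s^2}\,w,s)\in\mathcal A$. By the definition of $J$,

$$
\sqrt{1-s^2}\,|w^\top U_j-M_0(w)|>T/2 .
$$

By (11) and (12), $M_Y(v)$ is within $2\eta\le2Kt$ of $\sqrt{1-s^2}\,M_0(w)$. The third coordinate contributes at most $\epsilon s_*(B+2)\le Ct$ to the projection of point $j$. Since $T\ge tL$ and $L$ is large, this projection stays strictly on the same side of $M_Y(v)$ when $Y_j$ is replaced by $Y_j'-h$.

These replacements therefore leave the median unchanged, and

$$
M_{Y'}(v)=M_Y(v)+\epsilon hs\qquad\text{for all }v\in\mathcal A .
$$

By Step 2,

$$
\hat b(Y')=\hat b(Y)+\epsilon h.\tag{13}
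$$

*Step 4: the perturbation is hard to detect.* Condition on a regular $U$, which fixes $J$. For $j\in J$, the KL divergence of the law of $Y'_j$ from $\mathcal N(0,1)$ is $h^2/2$. For $j\notin J$, the map $y\mapsto y+h\chi(y)$ is increasing, and a change of variables gives the divergence

$$
\mathbb E\big[hY_j\chi(Y_j)+\tfrac12h^2\chi(Y_j)^2-\log\{1+h\chi'(Y_j)\}\big]\le\tfrac32h^2\,\mathbb P(|Y_j|>B)\le\tfrac32h^2t .
$$

Here we used $\mathbb E[Y_j\chi(Y_j)]=\mathbb E\chi'(Y_j)$, and $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

The total divergence is at most $2h^2(|J|+mt)\le Ch^2m_*L^3$. Take $h=c/\sqrt{m_*L^3}$. By Pinsker's inequality, the laws of $(U,Y)$ and $(U,Y')$ are within $\gamma$ in total variation. In particular, both pairs are good with high probability. For every $x$, (13) now gives

$$
\mathbb P\{\hat b(Y)+\epsilon h>x\}\le\mathbb P\{\hat b(Y')>x\}+C'\gamma\le\mathbb P\{\hat b(Y)>x\}+(C'+1)\gamma .
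$$

Thus $\mathbb P(x-\epsilon h<\hat b\le x)\le(C'+1)\gamma$, as required. ∎

### D Proof of Theorem 5

Take $\mathcal B=\{1,\dots,k\}$. Let $a_+$ attain

$$
r=\min_{a\in\mathbb R^2}\max_{|w|=1}\{M_+(w,0)-w^\top a\}.
$$

*Step 1: properties of the clean subsets.* The claims in this step hold with high probability when $C_*$ is large.

The closed strip between $M_-(w,0)$ and $M_+(w,0)$ contains at least $k+1$ of the $U_j$. Also, $\log m\le L+\log m_*\le2k/C_*$. Hence (5) gives, with $g=c\alpha$,

$$
M_+(w,0)-M_-(w,0)\ge2g\qquad\text{for all unit }w.
$$

Testing $w$ and $-w$ shows that $r\ge g$. Since $M_+(w,0)\ge M_0(w)$, Lemma 8 also gives $r\ge c_0/\sqrt m$. Therefore

$$
q:=\sqrt{gr}\ge c(\alpha+\alpha^{1/2}m^{-1/4}).
$$

Apply Lemma 6 to the $m-k$ clean points, with $\rho=0$, $\tau=(m+1)/\{2(m-k)\}$, $\Lambda=L$ and $t=2K_0Lm_*/m\le1$. It yields $|M_\pm(w,s)-M_\pm(w,0)|\le\eta+\beta|s|$ on the unit ball, where

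$$
\eta=CL\sqrt{m_*}/m,\qquad\beta=C\epsilon(m_*^{-1/2}+\alpha)\le C(m_*^{1/4}m^{-3/4}+\epsilon\alpha).
$$

The assumptions on $k$ and $\kappa$ ensure that $\eta\le g/1000$ and $\beta\le q/100$.

Translate the first two coordinates so that $a_+=0$. For unit $v=(w,s)$ we then have

$$
M_+(v)\le r|w|+\eta+\beta|s|,\qquad M_-(v)\le(r-g)|w|+\eta+\beta|s|.\tag{14}
$$

*Step 2: the corruption.* Let $s_0=q/(20r)$ and $z=r/s_0$, and note that $s_0q=g/20$. Change one observation in each corrupted subset so that its standardized mean becomes $(0,0,z)$. The observed median $\tilde M(v)$ is the point of $[M_-(v),M_+(v)]$ nearest to $sz$. Let $\tilde R$ be the corresponding objective.

We evaluate it at $f_1=(0,0,q/2)$, using (14). If $s\ge s_0/2$, then

$$
\tilde M(v)-sq/2\le r+\eta-s(q/2-\beta)\le r+\eta-0.24\,s_0q .
$$

If $s<s_0/2$, use $\tilde M(v)\le\max\{sz,M_-(v)\}$. Here $s(z-q/2)\le r/2\le r-g/2$, and

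$$
M_-(v)-sq/2\le\eta+\sqrt{(r-g)^2+(0.51q)^2}\le r+\eta-g/3 .
$$

Hence $\tilde R(f_1)\le r+\eta-0.24\,s_0q$.

*Step 3: every minimizer is displaced.* Let $f=(a,b)$. Choose a unit $w$ with $M_+(w,0)-w^\top a\ge r$, and put $v=(\sqrt{1-s_0^2}\,w,s_0)$. Since $s_0z=r\ge\sqrt{1-s_0^2}\,M_+(w,0)$,

$$
\tilde M(v)\ge\min\{s_0z,M_+(v)\}\ge\sqrt{1-s_0^2}\,M_+(w,0)-\eta-\beta s_0 .
$$

It follows that

$$
\tilde R(f)\ge r(1-s_0^2)-\eta-s_0(\beta+b)\ge r-\eta-s_0(0.06\,q+b).
$$

If $f$ is a minimizer, comparison with $f_1$ gives $b\ge0.18\,q-2\eta/s_0\ge q/10$. Multiplying by $\sqrt{\kappa/n}$ returns to the original units. ∎
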